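# A Short Regret Analysis for Partially Observable Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the $\tilde{\mathcal O}(T^{2/3})$ regret bound of Lale, Azizzadenesheli, Hassibi and Anandkumar for ExpCommit, an explore-then-commit algorithm for unknown partially observable linear systems. We give a short, self-contained proof that treats model error as extra noise and bounds its total energy. The proof uses one concentration inequality and needs no Riccati perturbation, Bellman equation or martingale. We keep a convention on state coordinates made in the original analysis, and show that the bound is false without it. We then give a modified confidence set for which the convention is unnecessary.

## 1 Introduction

An agent that regulates an unknown linear system pays both for its experiments and for the errors left in its model. Regret measures the total of these costs against the optimal controller. When the state is hidden, a wrong model affects the state estimate as well as the feedback gain, and the two errors interact in closed loop.

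Lale et al. (2020a) bound the regret of their algorithm ExpCommit by $\tilde{\mathcal O}(T^{2/3})$ in the linear quadratic Gaussian (LQG) setting. Their proof compares the learned Kalman filter with the true one. This takes a Riccati perturbation bound, an induction on the size of the state estimates, and a Bellman decomposition into eleven terms.

**Contributions:** We prove the bound without comparing filters. The trajectory of the true system is also a trajectory of the learned model under its own optimal controller, driven by slightly different noise. That loop has bounded gain, so one inequality bounds the energy of the change in noise. What remains is a Gaussian quadratic form. The entries of the least squares problem are quadratic forms too, so the same concentration lemma handles identification. The whole proof, including identification, is Appendices A–D and G. From control theory it uses only the classical solution of LQG for a known system.

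The original theorem needs one qualification. Its proof takes the similarity between the true and the identified realizations to be the identity. This is a real restriction, because similarities do not preserve isotropic noise. Theorem 3.1 proves the bound with the two realizations aligned, and Proposition 4.3 shows that regret can be linear without the alignment. Theorem 4.4 restores the bound for every admissible system, with no alignment, by changing the confidence set.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and spectral norms. A signal without a time index is the vector of all its values over the phase under discussion. The system $\Theta=(A,B,C)$ is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\qquad x_0=0,\quad u_0=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$ are independent, and $\sigma_w,\sigma_z>0$. We identify $\Theta$ with the matrix $\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$ and write $\mathbf S\cdot\Theta=(\mathbf SA\mathbf S^{-1},\mathbf SB,C\mathbf S^{-1})$.

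The stage cost is $c_t=y_t^\top Qy_t+u_t^\top Ru_t$, where $Q\succeq0$ and $R\succ0$. Define
$$J_*(\Theta)=\lim_{\tau\to\infty}\min\frac1\tau\,\mathbb E\sum_{t=1}^\tau c_t,\qquad \mathrm{REGRET}(T)=\sum_{t=1}^T\bigl(c_t-J_*(\Theta)\bigr),$$
where the minimum is over causal output feedback policies. By the separation theorem (Åström, 1970), the following *controller of $\Theta$* has long-run average expected cost $J_*(\Theta)$:
$$\hat x_{t|t}=\hat x_{t|t-1}+L(y_t-C\hat x_{t|t-1}),\qquad u_t=-K\hat x_{t|t},\qquad \hat x_{t+1|t}=A\hat x_{t|t}+Bu_t .$$
It starts from $\hat x_{1|0}=0$. Its gains are $K=(R+B^\top PB)^{-1}B^\top PA$ and $L=\Sigma C^\top(C\Sigma C^\top+\sigma_z^2I)^{-1}$, where $P,\Sigma\succeq0$ solve the Riccati equations
$$P=C^\top QC+A^\top P(A-BK),\qquad \Sigma=\sigma_w^2I+A(I-LC)\Sigma A^\top .$$

We use the following assumptions from Lale et al. (2020a).

**Assumption 2.1.** $\Theta$ belongs to a known set $\mathcal S$ of stable, controllable and observable systems of order $n$.

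**Assumption 2.2.** There are $\rho,\upsilon<1$ and $\Gamma,\zeta<\infty$ such that every $\Theta'\in\mathcal S$, with gains $K',L'$, satisfies
$$\|A'-B'K'\|\le\rho,\qquad\|A'-A'L'C'\|\le\upsilon,\qquad\|K'\|\le\Gamma,\qquad\|L'\|\le\zeta .$$

Constants, including those hidden in $\lesssim$, $\asymp$ and $\mathcal O$, may depend on $\Theta,\mathcal S,Q,R$, the variances and the window $H$ below. They never depend on $T$, $T_{exp}$ or the failure probability $\delta\in(0,1)$. The letter $c$ denotes a sufficiently large constant, and $\ell=\log(e/\delta)$.

We need two standard tools. First, by the triangle inequality, a block Toeplitz matrix with blocks $F_k$ has norm at most $\sum_k\|F_k\|$. In particular, on any horizon,
$$s_t=Fs_{t-1}+v_t,\quad s_0=0\qquad\Longrightarrow\qquad\|s\|\le\|v\|\sum_{k\ge0}\|F^k\|.\tag{1}$$
The second tool is a Gaussian case of the Hanson–Wright inequality, proved in Appendix G.

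**Lemma 2.1.** Let $g\sim\mathcal N(0,I_d)$, $F\in\mathbb R^{d\times d}$ and $s>0$. With probability at least $1-2e^{-s}$,
$$|g^\top Fg-\operatorname{Tr}F|\le5\|F\|(\sqrt{ds}+s).$$

## 3 Explore, then Commit

Fix $H=d_1+d_2+1$ with $d_1,d_2\ge n$. The Markov parameters are $G_0=0$ and $G_k=CA^{k-1}B$ for $k\ge1$. Let $G=[G_0\ \cdots\ G_{H-1}]$, and let $\bar u_t$ stack $u_t,\dots,u_{t-H+1}$.

**Algorithm 1 (ExpCommit; Lale et al., 2020a).**

1. Apply independent inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$ for $1\le t\le T_{exp}$.
2. Compute $\hat G=(\sum_t y_t\bar u_t^\top)(\sum_t\bar u_t\bar u_t^\top)^{-1}$, summing over $H\le t\le T_{exp}$.
3. (Ho–Kalman.) Form $\hat{\mathbf H}^-=[\hat G_{i+j-1}]$ and $\hat{\mathbf H}^+=[\hat G_{i+j}]$ for $1\le i\le d_1$, $1\le j\le d_2$. Let $\mathbf U\mathbf D\mathbf V^\top$ be the rank-$n$ truncated SVD of $\hat{\mathbf H}^-$, and put $\hat{\mathbf O}=\mathbf U\mathbf D^{1/2}$, $\hat{\mathbf C}=\mathbf D^{1/2}\mathbf V^\top$. The estimate $\hat\Theta$ consists of $\hat A=\hat{\mathbf O}^\dagger\hat{\mathbf H}^+\hat{\mathbf C}^\dagger$, the first block $\hat B$ of $\hat{\mathbf C}$, and the first block $\hat C$ of $\hat{\mathbf O}$.
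4. Let $\mathcal C$ be the set of systems whose three matrices lie within $\beta_A,\beta_B,\beta_C$ of the estimate, aligned as described below.
5. Choose $\tilde\Theta\in\mathcal C\cap\mathcal S$ minimizing $J_*$ to within $T^{-1/3}$. Run its controller, from a zero filter state, for the remaining $T-T_{exp}$ steps.

**Radii.** We use only the order of magnitude of the original radii. For $T_{exp}\ge c\ell$, it is
$$\beta_A,\ \beta_B,\ \beta_C\ \asymp\ \beta:=\frac{\log T_{exp}+\sqrt\ell}{\sqrt{T_{exp}}}.$$
The original algorithm is undefined if $\mathcal C\cap\mathcal S$ is empty. In that case we double the radii until it is nonempty. Appendix D shows that the probability of this case decays faster than any power of $T_{exp}$.

**Coordinates.** Let $\bar\Theta$ be the output of step 3 on the exact $G$. Lemma 3.2 gives a fixed $\mathbf S$ with $\Theta=\mathbf S\cdot\bar\Theta$, and an orthogonal $\mathbf T$ with $\mathbf T\cdot\hat\Theta$ close to $\bar\Theta$. Lale et al. (2020a) center $\mathcal C$ at $\mathbf T\cdot\hat\Theta$, and take the similarity to be the identity in their Appendices C, E, G and H. We center $\mathcal C$ at $\mathbf S\mathbf T\cdot\hat\Theta$, which gives their set when $\mathbf S=I$. Section 4.3 examines this convention.

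**Theorem 3.1 (Regret Upper Bound).** Suppose Assumptions 2.1 and 2.2 hold and $T>T_{exp}\ge T_0:=c\ell$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{REGRET}(T)\lesssim T_{exp}+\frac{T-T_{exp}}{\sqrt{T_{exp}}}\bigl(\log T_{exp}+\sqrt\ell\bigr).$$
In particular, if $T\ge T_0^{3/2}$ and $T_{exp}=\lceil T^{2/3}\rceil$, the regret is $\tilde{\mathcal O}(T^{2/3})$.

This gives the bounds of Theorems 3.1 and H.1 of Lale et al. (2020a), without the additive $T^{2/3}$ in the latter. Their threshold $T_0$ also amounts to requiring that $\beta$ be below a problem-dependent constant. We do not track the value of that constant. The proof, in Appendix D, works for any rule that picks $\tilde\Theta\in\mathcal C\cap\mathcal S$ from the exploration data.

### 3.1 Learning Markov Parameters

**Lemma 3.1.** If $T_{exp}\ge c\ell$, then $\|\hat G-G\|\lesssim\sqrt{\ell/T_{exp}}$ with probability at least $1-\delta$.

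Appendix A proves this by applying Lemma 2.1 to each entry of the two sums in step 2.

### 3.2 System Identification

**Lemma 3.2.** We have $\Theta=\mathbf S\cdot\bar\Theta$ for an invertible $\mathbf S$. If $\|\hat G-G\|\le1/c$, there is an orthogonal $\mathbf T$ such that $\|\mathbf T\cdot\hat\Theta-\bar\Theta\|\lesssim\|\hat G-G\|$.

Results of the form of Lemmas 3.1 and 3.2 are due to Oymak and Ozay (2019). Appendix B gives a direct proof of Lemma 3.2.

### 3.3 The Controller of the Chosen Model

Fix $\Theta'\in\mathcal S$ and a horizon $\tau$. The *nominal loop* of $\Theta'$ is that system under its own controller, started from $x_1=w_0$ and $\hat x_{1|0}=0$. Its signals are linear in $\xi=(\xi_t)_{t=1}^\tau$, where $\xi_t=(w_{t-1},z_t)$. Let $W$ be the map $\xi\mapsto(Q^{1/2}y_t,R^{1/2}u_t)_{t=1}^\tau$, so that the total cost is $\|W\xi\|^2$.

**Lemma 3.3.** The nominal loop satisfies $\|(x,u)\|\le M\|\xi\|$ for all $\xi$, and $\|W\|\le M$. Here $M$ depends only on $\rho,\upsilon,\Gamma,\zeta,Q,R$ and an upper bound on $\|A'L'\|+\|C'\|$. For the Gaussian noise of Section 2, $\mathbb E\|W\xi\|^2\le\tau J_*(\Theta')$.

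The proof is in Appendix C.

## 4 Regret Analysis of ExpCommit

### 4.1 Regret of the Explore Phase

Let $a=Ax_{T_{exp}}+Bu_{T_{exp}}$ be the state carried into the commit phase.

**Lemma 4.1.** If $T_{exp}\ge c\ell$, then with probability at least $1-\delta$ we have $\sum_{t\le T_{exp}}c_t\lesssim T_{exp}$ and $\|a\|^2\lesssim\ell$.

The proof is in Appendix A.

### 4.2 Regret of the Commit Phase

The next lemma replaces both the stability analysis and the regret decomposition.

**Lemma 4.2.** Let $\Theta',\Theta''\in\mathcal S$ both lie within $\varepsilon\le1/c$ of $\Theta$, and let $W$ be the nominal map of $\Theta'$. Run the controller of $\Theta'$ on the system $\Theta''$ from $x_1=a+w_0$. Then, for every $a$, $\tau$ and $\xi$,
$$\sum_{t=1}^\tau c_t-\|W\xi\|^2\lesssim\varepsilon\|\xi\|^2+\|a\|\|\xi\|+\|a\|^2.\tag{2}$$
Consequently, $J_*(\Theta'')-J_*(\Theta')\lesssim\varepsilon$.

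The proof is in Appendix C. We use the lemma twice. Running the controller of $\tilde\Theta$ on $\Theta$ bounds the cost actually paid. Running the controller of $\Theta$ on $\tilde\Theta$ bounds $J_*(\tilde\Theta)$.

### 4.3 The Role of Coordinates

An orthogonal change of coordinates alters neither $J_*$ nor the feedback law of a model. A general similarity can alter both, because every model is assigned process noise $\sigma_w^2I$ in its own coordinates. The alignment by $\mathbf S$ therefore supplies information that the Markov parameters do not contain.

**Proposition 4.3.** Suppose $\mathcal C$ is centered at $\mathbf T\cdot\hat\Theta$ or at $\hat\Theta$. Fix $\delta$ and let $T_{exp}=\lceil T^{2/3}\rceil$. There is a scalar instance, satisfying all the assumptions of Lale et al. (2020a), on which $\mathrm{REGRET}(T)\gtrsim T$ with probability tending to one.

The missing information is in the output autocovariances. For $\Theta'\in\mathcal S$ in steady state under the exploration input, let $\Lambda'_k=\mathbb E[y_{t+k}y_t^\top]$ and
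$$r_k(\Theta')=\mathbb E\bigl[y_{t+k}[u_t^\top\ \ y_t^\top]\bigr]=[\sigma_u^2G_k'\ \ \Lambda_k'],\qquad k\ge0.$$
Put $\lambda=\log(T/\delta)$ and $\gamma=\lambda^3/\sqrt{T_{exp}}$. Let $\hat r_k=T_{exp}^{-1}\sum_{t=1}^{T_{exp}-k}y_{t+k}[u_t^\top\ \ y_t^\top]$ for $k\le\lambda^2$, and $\hat r_k=0$ otherwise. Replace steps 2–4 by
$$\mathcal C=\Bigl\{\Theta'\in\mathcal S:\ \sum_{k\ge0}\|r_k(\Theta')-\hat r_k\|\le\gamma\Bigr\}.\tag{3}$$
This set involves no unknown quantity.

**Theorem 4.4.** Suppose Assumptions 2.1 and 2.2 hold, $T>T_{exp}$, $\lambda\ge c$ and $\gamma\le1/c$. With probability at least $1-\delta$, the set (3) contains $\Theta$ and the modified algorithm satisfies
$$\mathrm{REGRET}(T)\lesssim T_{exp}+\gamma\,(T-T_{exp})+T^{2/3}.$$
For $T_{exp}=\lceil T^{2/3}\rceil$, this is $\tilde{\mathcal O}(T^{2/3})$.

These two results are proved in Appendices E and F. Theorem 3.1 does not depend on them.

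## 5 Related Works

The Bellman decomposition in Lale et al. (2020a) extends that of Abbasi-Yadkori and Szepesvári (2011) for observed states. Lale et al. (2020b) use it again for a $\tilde{\mathcal O}(\sqrt T)$ algorithm, which also estimates the Kalman gain.

The most direct alternative we know is certainty equivalence. Mania et al. (2019) bound the excess average cost quadratically in the model error, and Athrey et al. (2024) combine this with the Hanson–Wright inequality to bound regret. That route gives a better rate, but it rests on Riccati perturbation theory and assumes $Q\succ0$. Mania et al. note that a similarity must also rescale the noise, and they assume an estimate of the Kalman gain. Proposition 4.3 works out the effect of this issue on ExpCommit.

The closest antecedent of Lemma 4.2 is the simulation lemma of Hazan, Kakade and Singh (2020), which recasts model error as a disturbance for observed states. They bound that disturbance by induction over time, and use separate lemmas for stability and cost. Measuring it in energy merges these steps into one small-gain inequality (Zames, 1966). Dean et al. (2020) and Zheng et al. (2021) use small-gain arguments to bound the average cost of robustly synthesized controllers.

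Simchowitz, Singh and Hazan (2020) obtain $\tilde{\mathcal O}(T^{2/3})$ regret for convex costs with an algorithm based on online convex optimization. Appendix F borrows their use of the zero-input output. Fitting models to lagged covariances, as in (3), is classical. Liu (2026) uses it to obtain sharp expected regret rates for adaptive LQG.

Quadratic-form concentration is a standard tool in identification (Jedra and Proutiere, 2020; Ziemann et al., 2023). The rotation argument in Appendix B is a version of the Procrustes lemmas of Tu et al. (2016), which Oymak and Ozay (2019) also use.

## 6 Conclusion and Future Work

The regret bound for ExpCommit follows from the bounded gain of the nominal loop and the concentration of Gaussian quadratic forms. The confidence set must, however, constrain the noise statistics as well as the input response. Inequality (2) is first order in the model error. It would be useful to have an equally direct second-order version, which would give $\tilde{\mathcal O}(\sqrt T)$ regret with a shorter explore phase.

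# Appendix

Appendices A–D prove Theorem 3.1, Appendices E and F treat the choice of coordinates, and Appendix G proves Lemma 2.1. Whenever Lemma 2.1 is applied a bounded number of times, we take $s=\ell+\mathcal O(1)$ and use a union bound.

## A The Explore Phase, Proofs of Lemmas 3.1 and 4.1

Normalize $(w_{t-1},z_t,u_t)_{t=1}^{T_{exp}}$ to a standard Gaussian vector $g$ of dimension $(n+m+p)T_{exp}$. Since $A$ is stable, (1) shows that $(x,y,u)$ is the image of $g$ under a linear map of norm $\mathcal O(1)$. The exploration cost is thus $\mathcal O(\|g\|^2)$, which is $\mathcal O(T_{exp})$ by Lemma 2.1. Also, $a$ is a centered Gaussian vector in $\mathbb R^n$ with bounded covariance, so the same lemma gives $\|a\|^2\lesssim\ell$. This proves Lemma 4.1.

Let $\alpha,\alpha'$ be scalar coordinates of $y$ or $u$. For any lag $k$ and any range of $t$, the sum $\sum_t\alpha_{t+k}\alpha'_t$ is an inner product of two subvectors of $(y,u)$. It therefore equals $g^\top Fg$ with $\|F\|\lesssim1$. For $s\le T_{exp}$, with probability at least $1-2e^{-s}$,
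$$\Bigl|\sum_t\alpha_{t+k}\alpha'_t-\mathbb E\sum_t\alpha_{t+k}\alpha'_t\Bigr|\lesssim\sqrt{T_{exp}\,s}.\tag{4}$$

By independence of the inputs, $\mathbb E[y_t\bar u_t^\top]=\sigma_u^2G$ and $\mathbb E[\bar u_t\bar u_t^\top]=\sigma_u^2I$ for $t\ge H$. Divided by $T_{exp}-H+1$, the two sums in step 2 are thus $\sigma_u^2G+\Delta_1$ and $\sigma_u^2I+\Delta_2$, where $\|\Delta_i\|\lesssim\sqrt{\ell/T_{exp}}$ by (4). Since $T_{exp}\ge c\ell$, we have $\|\Delta_2\|\le\sigma_u^2/2$. Lemma 3.1 follows from
$$\hat G-G=(\Delta_1-G\Delta_2)(\sigma_u^2I+\Delta_2)^{-1}.\qquad\square$$

## B The Ho–Kalman Step, Proof of Lemma 3.2

Bold symbols without hats refer to step 3 run on $G$. The matrix $\mathbf H^-$ is the product of the extended observability and controllability matrices of $\Theta$, both of rank $n$. The matrix $\mathbf H^+$ is the same product with $A$ inserted. Two full-rank factorizations of a matrix differ by an invertible matrix. Hence $\Theta=\mathbf S\cdot\bar\Theta$ for some $\mathbf S$, and $\mathbf H^+=\mathbf O\bar A\mathbf C$.

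Let $\sigma=\sigma_n(\mathbf H^-)>0$. Define the following matrices, and likewise with hats:
$$X=\begin{bmatrix}\mathbf O\\\mathbf C^\top\end{bmatrix},\qquad X_-=\begin{bmatrix}\mathbf O\\-\mathbf C^\top\end{bmatrix},\qquad Z=XX^\top-X_-X_-^\top=2\begin{bmatrix}0&\mathbf O\mathbf C\\(\mathbf O\mathbf C)^\top&0\end{bmatrix}.$$
Since $X^\top X_-=0$, the matrix $XX^\top$ is the positive part of $Z$. Taking the positive part is the Frobenius projection onto the convex cone of positive semidefinite matrices, so it is nonexpansive. As $\hat{\mathbf O}\hat{\mathbf C}$ is a best rank-$n$ approximation of $\hat{\mathbf H}^-$,
$$\|\hat X\hat X^\top-XX^\top\|_F\le\|\hat Z-Z\|_F\le4\sqrt2\,\|\hat{\mathbf H}^--\mathbf H^-\|_F\lesssim\|\hat G-G\|.$$

Replacing $\hat X$ by $\hat X\mathbf T^\top$, with $\mathbf T$ orthogonal, preserves $\hat X\hat X^\top$ and replaces $\hat\Theta$ by $\mathbf T\cdot\hat\Theta$. By polar decomposition we may thus assume that $X^\top\hat X$ is symmetric and positive semidefinite. Put $\Delta=\hat X-X$ and $Y=\hat X+X$. Then $\Delta^\top Y$ is symmetric and $Y^\top Y\succeq X^\top X\succeq2\sigma I$, so
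$$4\|\hat X\hat X^\top-XX^\top\|_F^2=\|\Delta Y^\top+Y\Delta^\top\|_F^2=2\|\Delta Y^\top\|_F^2+2\operatorname{Tr}\bigl((\Delta^\top Y)^2\bigr)\ge4\sigma\|\Delta\|_F^2 .$$
Thus $\hat{\mathbf O}-\mathbf O$ and $\hat{\mathbf C}-\mathbf C$ are $\mathcal O(\|\hat G-G\|)$, and so are their blocks $\hat C-\bar C$ and $\hat B-\bar B$.

Finally, Weyl's inequality gives $\sigma_n(\hat{\mathbf H}^-)\ge\sigma/2$, so $\|\hat{\mathbf O}^\dagger\|\|\hat{\mathbf C}^\dagger\|\le2/\sigma$. The bound for $\hat A$ follows from
$$\hat A-\bar A=\hat{\mathbf O}^\dagger\bigl[(\hat{\mathbf H}^+-\mathbf H^+)+(\mathbf O\bar A\mathbf C-\hat{\mathbf O}\bar A\hat{\mathbf C})\bigr]\hat{\mathbf C}^\dagger.\qquad\square$$

## C Model Error as Noise, Proofs of Lemmas 3.3 and 4.2

**Proof of Lemma 3.3.** Drop the primes and let $e_t=x_t-\hat x_{t|t-1}$. Starting from $e_1=w_0$ and $\hat x_{0|0}=0$,
$$e_{t+1}=(A-ALC)e_t+w_t-ALz_t,\qquad\hat x_{t|t}=(A-BK)\hat x_{t-1|t-1}+L(Ce_t+z_t).$$
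Write $\hat x=(\hat x_{t|t})_t$. By (1) and Assumption 2.2,
$$\|e\|\le\frac{(1+\|AL\|)\|\xi\|}{1-\upsilon},\qquad\|\hat x\|\le\frac{\zeta(\|C\|\|e\|+\|\xi\|)}{1-\rho}.$$
The gain bounds follow, since $\|x\|\le\|e\|+\|\hat x\|$, $\|u\|\le\Gamma\|\hat x\|$ and $\|y\|\le\|C\|\|x\|+\|\xi\|$.

The loop is time invariant and starts at rest, so $(W\xi)_t=\sum_{k=0}^{t-1}W_k\xi_{t-k}$ for fixed matrices $W_k$. The $\xi_t$ are i.i.d. and centered, so $\mathbb Ec_t=\sum_{k=0}^{t-1}\mathbb E\|W_k\xi_1\|^2$ is nondecreasing in $t$. Its running average tends to $J_*(\Theta')$. Hence $\mathbb Ec_t\le J_*(\Theta')$ for all $t$. $\square$

**Proof of Lemma 4.2.** Fix an $M$ for which Lemma 3.3 holds for all models in $\mathcal S$ within distance 1 of $\Theta$. Take $\varepsilon\le\min\{1,1/(4M)\}$. Along the actual trajectory, define a noise sequence $\xi'$ by
$$w_0'=w_0+a,\qquad\begin{bmatrix}w_t'\\z_t'\end{bmatrix}=\begin{bmatrix}w_t\\z_t\end{bmatrix}+(\Theta''-\Theta')\begin{bmatrix}x_t\\u_t\end{bmatrix}\quad(t\ge1).$$
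Then $x_1=w_0'$, $x_{t+1}=A'x_t+B'u_t+w_t'$ and $y_t=C'x_t+z_t'$. So the actual trajectory is the nominal loop of $\Theta'$ driven by $\xi'$, and its cost is $\|W\xi'\|^2$.

The gain bound of Lemma 3.3 is deterministic, so it applies to $\xi'$. For $\eta=\|\xi'-\xi\|$ it gives
$$\eta\le\|a\|+2\varepsilon\|(x,u)\|\le\|a\|+2\varepsilon M(\|\xi\|+\eta).\tag{5}$$
Since $2\varepsilon M\le1/2$, we get $\eta\le2\|a\|+4\varepsilon M\|\xi\|$. Now (2) follows from
$$\|W\xi'\|^2-\|W\xi\|^2\le M^2\eta\,(2\|\xi\|+\eta).$$

For the last claim, set $a=0$ and take expectations in (2). By Lemma 3.3, this policy has expected cost at most $\tau(J_*(\Theta')+\mathcal O(\varepsilon))$ on $\Theta''$. Divide by $\tau$ and let $\tau\to\infty$. $\square$

## D Regret Upper Bound, Proof of Theorem 3.1

Condition on an explore phase for which Lemmas 3.1 and 4.1 hold, each with failure probability $\delta/4$. By Lemma 3.2,
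$$\|\mathbf S\mathbf T\cdot\hat\Theta-\Theta\|\lesssim\sqrt{\ell/T_{exp}}.\tag{6}$$
Since $\Theta\in\mathcal S$, any doubling stops while the radii are $\mathcal O(\beta)$. Hence $\|\tilde\Theta-\Theta\|\lesssim\beta$. For $T_{exp}\ge c\ell$, this is small enough for Lemma 4.2, which gives $J_*(\tilde\Theta)\le J_*(\Theta)+\mathcal O(\beta)$.

Let $\tau=T-T_{exp}$, and let $W$ be the nominal map of $\tilde\Theta$. The commit noise $\xi$ is independent of the explore phase. By Lemmas 2.1 and 3.3, with probability at least $1-\delta/2$,
$$\|\xi\|^2\lesssim\tau+\ell,\qquad\|W\xi\|^2\le\tau J_*(\tilde\Theta)+\mathcal O(\sqrt{\tau\ell}+\ell).$$
Apply (2) with $(\Theta',\Theta'')=(\tilde\Theta,\Theta)$ and $\|a\|^2\lesssim\ell$, and add the exploration cost:
$$\mathrm{REGRET}(T)\lesssim T_{exp}+\beta\tau+\sqrt{\tau\ell}+\ell .$$
The theorem follows, because $\ell\le T_{exp}$ and $\sqrt{\tau\ell}\le T_{exp}+\tau\ell/T_{exp}\le T_{exp}+\beta\tau$. $\square$

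To bound the probability of doubling, apply (6) with $c_0\log^2T_{exp}$ in place of $\ell$, for a small constant $c_0>0$. The error is then below all three original radii. So $\Theta\in\mathcal C$ without doubling, except with probability at most $\exp(1-c_0\log^2T_{exp})$.

## E Linear Regret without Alignment, Proof of Proposition 4.3

Take $H=3$ and $Q=R=\sigma_w=\sigma_z=\sigma_u=1$. Let
$$\Theta=(\tfrac12,\tfrac12,2),\qquad\bar\Theta=(\tfrac12,1,1),$$
and let $\mathcal S$ consist of these two systems and their copies with $(B,C)$ negated. Each member is stable, controllable and observable, and satisfies $|A-BK|\le\frac12$ and $|A-ALC|\le\frac12$. The remaining boundedness assumptions hold because $\mathcal S$ is a finite set of scalar systems.

On the exact Markov parameters of $\Theta$, step 3 returns $\bar\Theta$ up to sign. The radii tend to zero, but more slowly than $T_{exp}^{-1/2}$. By Lemmas 3.1 and 3.2, with probability tending to one, $\mathcal C\cap\mathcal S$ consists of $\bar\Theta$ or its negated copy. These two have the same feedback law. The gains of $\bar\Theta$ satisfy $K=P/(2+2P)\in(0,\frac12)$ and $L=\Sigma/(1+\Sigma)<\frac59$, since $\Sigma=1+\Sigma/(4+4\Sigma)<\frac54$.

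In the variable $s_t=2x_t$, the true system is $s_{t+1}=s_t/2+u_t+2w_t$, $y_t=s_t+z_t$. Apply the controller of $\bar\Theta$ with its filter gain replaced by any $l\in(0,1]$. The estimation error obeys
$$e_t=(1-l)(e_{t-1}/2+2w_{t-1})-lz_t ,$$
so its stationary variance is
$$\mu(l)=\frac{4(1-l)^2+l^2}{1-(1-l)^2/4}.$$
The loop is stable, since $u_t=-K(s_t-e_t)$ and $|\frac12-K|<1$. The Riccati equation gives
$$s^2+u^2+P(s/2+u)^2=Ps^2+(1+P)(u+Ks)^2 .$$
Taking stationary expectations shows that the average cost is $1+4P+(1+P)K^2\mu(l)$.

Since $L<\frac59$, we have $\mu(L)\ge4(1-L)^2+L^2>\frac{89}{81}$, whereas $\mu(1)=1$. The average cost of the chosen controller therefore exceeds $J_*(\Theta)$ by at least $\frac8{81}(1+P)K^2>0$. The state entering the commit phase is bounded in probability, and $T_{exp}=o(T)$. The law of large numbers for the stable loop now gives linear regret. $\square$

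## F A Coordinate-Free Confidence Set, Proof of Theorem 4.4

**Coverage.** Choose $\kappa\in(0,1)$ with $\|A^k\|\lesssim\kappa^k$. Then $\|r_k(\Theta)\|\lesssim\kappa^k$, and the $t$-th summand of $\hat r_k$ has mean $r_k(\Theta)+\mathcal O(\kappa^t)$. So $\hat r_k$ has bias $\mathcal O(1/T_{exp})$ for $k\le\lambda^2$. Apply (4) with $s=2\lambda$ to the $\mathcal O(\lambda^2)$ entries. With probability at least $1-\delta/4$,
$$\sum_k\|\hat r_k-r_k(\Theta)\|\lesssim\frac{\lambda^{5/2}}{\sqrt{T_{exp}}}+\kappa^{\lambda^2}.$$
For $\lambda\ge c$ we have $\kappa^{\lambda^2}\le1/T$, and the sum is at most $\gamma$. Hence $\Theta\in\mathcal C$, and
$$J_*(\tilde\Theta)\le J_*(\Theta)+T^{-1/3},\qquad\sum_k\|r_k(\tilde\Theta)-r_k(\Theta)\|\le2\gamma.\tag{7}$$
Condition on an explore phase for which (7) and Lemma 4.1 hold.

**Gain.** Let $\Omega=\tilde C\tilde\Sigma\tilde C^\top+\sigma_z^2I$. The Riccati equation gives $\sigma_w^2I\preceq\tilde\Sigma\preceq\sigma_w^2I+\tilde A\tilde\Sigma\tilde A^\top$. Iterating the upper bound yields $\sigma_w^2\tilde C\tilde C^\top\preceq\Omega\preceq\tilde\Lambda_0$. So $\Omega$ and $\tilde C$ are bounded, by (7). So is
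$$\tilde A\tilde L=\sigma_z^{-2}(\tilde A-\tilde A\tilde L\tilde C)\tilde L\,\Omega .$$
Lemma 3.3 therefore applies to $\tilde\Theta$ with $M\lesssim1$.

**Mean cost.** Over the $\tau=T-T_{exp}$ commit steps, let $\mathcal G$ be the lower triangular block Toeplitz matrix with blocks $G_k$. Let $v$ be the output of $\Theta$ started at rest, with noise $\xi$ and zero input. Let $V$ be the covariance of $v$, and $V_\infty$ its steady-state version. Tildes denote the same objects for $\tilde\Theta$.

The matrix $V_\infty$ is symmetric and block Toeplitz, with blocks $\Lambda_k-\sigma_u^2\sum_jG_{j+k}G_j^\top$ for $k\ge0$. By (7),
$$\|\mathcal G-\tilde{\mathcal G}\|+\|V_\infty-\tilde V_\infty\|\lesssim\gamma,\qquad\|V_\infty\|+\|\tilde V_\infty\|\lesssim1 .$$
The differences $V_\infty-V$ and $\tilde V_\infty-\tilde V$ come from an independent $n$-dimensional initial state. They are thus positive semidefinite of rank at most $n$, and have trace $\mathcal O(1)$.

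Let $W_z$ be the restriction of the nominal map $W$ of $\tilde\Theta$ to measurement noise. In the nominal loop $y=\tilde{\mathcal G}u+\tilde v$, so $W\xi=W_z\tilde v$. By Lemma 3.3,
$$\mathbb E\|W_zv\|^2\le\operatorname{Tr}(W_zV_\infty W_z^\top)\le\operatorname{Tr}(W_z\tilde VW_z^\top)+\mathcal O(\gamma\tau+1)\le\tau J_*(\tilde\Theta)+\mathcal O(\gamma\tau+1).$$

**Actual cost.** The true output is $y=\tilde{\mathcal G}u+z'$, where
$$z'=v+(CA^{t-1}a)_{t=1}^\tau+(\mathcal G-\tilde{\mathcal G})u .$$
So $(y,u)$ is the response of the nominal loop of $\tilde\Theta$ to the measurement noise $z'$ alone, and $\|z'-v\|\lesssim\|a\|+\gamma\|z'\|$. Absorbing the last term as in (5) gives
$$\sum_{t=1}^\tau c_t-\|W_zv\|^2\lesssim\gamma\|v\|^2+\|a\|\|v\|+\|a\|^2 .$$
The vector $v$ is centered Gaussian with bounded covariance, and is independent of the explore phase. Apply Lemma 2.1 to $\|v\|^2$ and $\|W_zv\|^2$, and use (7):
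$$\mathrm{REGRET}(T)\lesssim T_{exp}+\gamma\tau+\tau T^{-1/3}+\sqrt{\tau\ell}+\ell .$$
The last two terms are absorbed as in Appendix D. $\square$

## G Technical Lemma, Proof of Lemma 2.1

This is the usual Chernoff argument; see Laurent and Massart (2000). After symmetrizing, scaling and diagonalizing $F$, it suffices to treat $S=\sum_{i=1}^d\nu_i(g_i^2-1)$ with $|\nu_i|\le1$. For $|\theta|\le\frac14$,
$$\log\mathbb Ee^{\theta(g_i^2-1)}=-\theta-\tfrac12\log(1-2\theta)\le2\theta^2 .$$
By Markov's inequality, for $0<\theta\le\frac14$, each of $\pm S$ exceeds $2\theta d+s/\theta$ with probability at most $e^{-s}$. Take $\theta=\frac14\min\{1,\sqrt{s/d}\}$. $\square$
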